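\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\med}{med}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\axiom}[2]{\par\smallskip\noindent\textbf{#1.} #2\par\smallskip}

\begin{document}

\begin{center}
{\Large\bf How many words can a strategy-proof rule protect?}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} A vocabulary divides an interval among ordered words. We study deterministic, unanimous and anonymous rules that aggregate the favorite vocabularies of $n$ agents and keep every word omitted by at most $d$ of them. Let $1\le d<n$ and $g=\lceil n/d\rceil$. Under strategy-proofness for all single-peaked preferences, the largest possible number of words is $g$. If agents minimize a weighted sum of upward and downward endpoint errors, with private weights in $[1,\kappa]$ and $\kappa>1$, strategy-proofness allows at most $g+\lceil g/\kappa\rceil$ words. Nonseparable rules attain this bound for $\kappa<g/(g-1)$, where it equals $2g$, and for finite $\kappa\ge g$. For words used by a strict majority, with $n=3$ or $n\ge5$, we find the maximum for every $\kappa>1$ except $\kappa=2$. It never exceeds six.
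}

\section{Introduction}

A committee that merges its members' grading scales may lose a grade on the way. Most members award a $C$ to some range of scores, and yet the collective scale passes directly from $D$ to $B$. The same can happen to a category of offenses or to a stage of a disease. It is natural to ask for a guarantee that a category with enough users will survive.

\citet{ly26} raise this issue in their model of vocabulary aggregation, where each word spans an interval and a vocabulary is identified by its endpoints. Their axiom of \emph{majoritarian words} asks that every word used by a strict majority be retained. They show that the mean rule satisfies it, and they give an example with three agents and three words where all their positional rules ($p$-rules) fail. The mean rule can be manipulated, while the $p$-rules cannot. This leaves open whether some other strategy-proof rule does better, and how much one gains by raising the quota.

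We address both questions. Suppose that a word must survive whenever at most $d$ of the $n$ agents omit it, and let $g=\lceil n/d\rceil$. Throughout, rules are deterministic and agents report only a vocabulary. A rule that is invariant to increasing changes of scale can give the guarantee for at most $g-1$ words. A unanimous rule that is strategy-proof for all single-peaked preferences can give it for at most $g$ words. Both numbers are attained.

Strategy-proofness for all single-peaked preferences is demanding, because an agent may accept a large error in one endpoint in exchange for a tiny improvement in another. It forces the rule to treat endpoints separately. Our main results concern agents whose rates of substitution between errors are bounded by a constant $\kappa>1$. One collective endpoint can then depend on the others, and this makes room for more words. We prove that a unanimous, anonymous and strategy-proof rule still protects at most
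\[
g+\lceil g/\kappa\rceil
\]
words, and we construct rules that attain the bound when $\kappa<g/(g-1)$ and when $\kappa\ge g$. Thus bounded trade-offs can double the number of words, and no $\kappa>1$ does better. For majoritarian words, with $n=3$ or $n\ge5$, the usual five-letter grading scale is feasible if $\kappa<2$ and infeasible if $\kappa>2$. Our impossibility results do not cover $\kappa=1$, where the favorite vocabulary reveals the whole preference.

Strategy-proof aggregation of intervals is studied by \citet{far11}, \citet{mil25} and \citet{yu26}, and the extension to vocabularies is due to \citet{ly26}. These papers use unrestricted single-peaked preferences and arrive at endpoint-wise medians, in line with \citet{mou80}, \citet{bor83} and \citet{bar93}. Their characterizations do not hold for finite $\kappa$. The closest axiom elsewhere is the plausibility preservation of \citet{lar21}: an interval that has positive probability for \emph{every} expert must keep positive probability. We know of no earlier sharp bound on the number of words under a lower quota. Our constructions borrow from \citet{fre21} the idea that Moulin's phantom voters may move with the profile. Their phantoms move together in order to balance a budget, whereas ours follow other collective endpoints.

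Section~\ref{s:setup} presents an example and the model. Section~\ref{s:stable} settles the case of stable rules. Section~\ref{s:sp} proves the bound for strategy-proof rules, and Section~\ref{s:target} gives the constructions. Section~\ref{s:maj} returns to majoritarian words. The appendix contains the longer proofs.

\section{Setup}\label{s:setup}

\subsection{An example}

\begin{example}\label{ex}
Three examiners propose cutoffs, on a scale from $0$ to $100$, for the grades $F,D,C,B,A$. Their proposals are the rows of
\[
\begin{bmatrix}30&40&60&80\\ 40&60&60&80\\ 50&60&70&90\end{bmatrix}.
\]
The first examiner awards $C$ on $[40,60)$ and the third on $[60,70)$. The column medians are $(40,60,60,80)$, so the median rule eliminates $C$.

Suppose instead that the first, third and fourth cutoffs are the minimum, the median and the maximum of their columns. Put the second cutoff as close as possible to the midpoint of its two neighbors, subject to lying between the minimum and the median of its own column. The outcome is $(30,45,60,90)$, and $C$ survives.
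\end{example}

The first examiner would like a lower second cutoff. She can get it by understating the first one, but each point gained on the second cutoff costs her two points on the first. This does not pay unless she cares more than twice as much about the second cutoff. Section~\ref{s:target} turns this observation into a general construction.

\subsection{The model}

We use the model of heterogeneous vocabularies in \citet{ly26}, with $X=(0,1)$. There are $m+1\ge2$ words $w_1,\dots,w_{m+1}$. A \emph{vocabulary} is a vector of endpoints in
\[
V=\{a\in[0,1]^m: a^1\le\dots\le a^m\}.
\]
Set $a^0=0$ and $a^{m+1}=1$. The word $w_k$ is \emph{active} in $a$ if $a^{k-1}<a^k$, and \emph{omitted} otherwise.\footnote{\citet{ly26} exclude reports with a single active word. Our rules accept them. When $m\ge2$, our impossibility proofs never use them, so they apply under either convention.} A \emph{profile} of $n\ge2$ agents is a matrix $M\in V^n$, with rows $M_i$, columns $M^k$ and entries $M_i^k$. The auxiliary columns $M^0$ and $M^{m+1}$ consist of zeros and of ones. An \emph{aggregation rule} is any map $f:V^n\to V$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\med$ for the component-wise median. A vector $z$ is \emph{between} $a$ and $b$ if $\med(a,z,b)=z$.

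A preference over $V$ is \emph{single-peaked} if it has a unique best vocabulary $a$, its peak, and ranks $z$ weakly above $b$ whenever $z$ is between $a$ and $b$. Let $\PP_\infty$ be the class of all such preferences. For $1\le\kappa<\infty$, let $\PP_\kappa\subset\PP_\infty$ consist of the preferences represented by a loss
\[
\mathcal L(z)=\sum_{k=1}^m\Big[\lambda_k^+\max(z^k-a^k,0)+\lambda_k^-\max(a^k-z^k,0)\Big],
\qquad \lambda_k^+,\lambda_k^-\in[1,\kappa].
\]
An examiner may care more about one cutoff than about another, and more about harshness than about leniency, but at most by a factor $\kappa$. The weights are not reported. We read $1/\infty$ as $0$.

\subsection{Axioms}

Fix an integer $d$ with $1\le d\le n-1$. Our central property is the following.

\axiom{$d$-Protection}{A word omitted by at most $d$ agents in $M$ is active in $f(M)$.}

The axiom of majoritarian words is the case $d=\lfloor (n-1)/2\rfloor$. The case $d=n-1$ protects every word that somebody uses. Our results depend on $n$ and $d$ only through
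\[
g=\lceil n/d\rceil\ge2 .
\]
We fix a partition of the agents into $g$ nonempty \emph{groups}, each with at most $d$ members. The remaining properties are standard.

\axiom{Unanimity}{If all entries of $M^k$ equal $x$, then $f^k(M)=x$.}
\axiom{Weak unanimity}{$f(a,\dots,a)=a$ for every $a\in V$.}
\axiom{Anonymity}{Permuting the rows of $M$ does not change $f(M)$.}
\axiom{Stability}{$f(\varphi(M))=\varphi(f(M))$ for every increasing bijection $\varphi$ of $[0,1]$, applied entry by entry.}
\axiom{Strategy-proofness on $\PP_\kappa$}{$f(M)\succeq f(a',M_{-i})$ for every $M$, every $i$, every $a'\in V$ and every $\succeq$ in $\PP_\kappa$ with peak $M_i$.}

Our bounds for strategy-proof rules assume only weak unanimity, while our constructions satisfy unanimity. We assume neither separability nor continuity.

\section{Stable rules}\label{s:stable}

For $j=1,\dots,g$, let $M^k_{[j]}$ be the entry of rank $r_j=1+(j-1)d$ when $M^k$ is sorted increasingly. We call $j$ a \emph{level}. Note that $r_g\le n$. All our constructions protect words through the next observation.

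\begin{lemma}\label{l:count}
Let $0\le k<l\le m+1$ and $j<j'$. If $M^k_{[j]}\ge M^l_{[j']}$, then more than $d$ agents omit all of $w_{k+1},\dots,w_l$.
\end{lemma}
\begin{proof}
Let $x=M^k_{[j]}$. At least $n-r_j+1$ agents have $M_i^k\ge x$, and at least $r_{j'}$ have $M_i^l\le x$. So at least $r_{j'}-r_j+1>d$ agents have $M_i^k=M_i^l$.
\end{proof}

A \emph{$p$-rule} selects an entry of fixed rank from each column, with ranks nondecreasing in $k$. No stable rule protects more words than the best $p$-rule. The argument extends the three-word example of \citet{ly26}, and the count is the one familiar from supermajority voting \citep{gre79}.

\begin{prop}\label{p:stable}
A stable and $d$-protective rule exists if and only if $m+1\le g-1$. In that case it can be chosen to be a $p$-rule.
\end{prop}
\begin{proof}
If $m+1\le g-1$, set $f^k(M)=M^k_{[k+1]}$. Assign levels $1$ and $g$ to the auxiliary columns. Levels increase strictly with $k$, so Lemma~\ref{l:count} gives protection.

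If $m+1\ge g$, cut $X$ into $m$ intervals, and let group $j$ label them in order with all the words except $w_j$. Any point of $X$ that is not a cut is moved by some increasing bijection that fixes the cuts. By stability, it cannot be a collective endpoint. Hence at most $m$ words are active, although no word is omitted by more than $d$ agents.
\end{proof}

\section{Strategy-proof rules}\label{s:sp}

\subsection{Preliminaries}

Suppose that an agent changes her report from $a$ to $a'$, and that the outcome changes from $z$ to $z'$. The $k$-th endpoint moves toward $a^k$ until it reaches $\med(a^k,z^k,z'^k)$, and away from $a^k$ afterwards. Strategy-proofness limits the first part of this movement:
\begin{equation}\label{e:sp}
\|\med(a,z,z')-z\|\le\frac{\|z'-z\|}{\kappa+1}.
\end{equation}

\begin{lemma}\label{l:sp}
Let $1\le\kappa\le\infty$. A rule is strategy-proof on $\PP_\kappa$ if and only if \eqref{e:sp} holds for every change by one agent. In that case, \eqref{e:sp} also holds when several agents who report $a$ all change to $a'$.
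\end{lemma}
\begin{proof}
Let $T$ be the left side of \eqref{e:sp} and $E=\|z'-z\|-T$. If an endpoint moves both toward and away from $a^k$, the two parts lie on opposite sides of $a^k$ and carry independent weights. So, for finite $\kappa$, the minimum of $\mathcal L(z')-\mathcal L(z)$ over the weights is $E-\kappa T$. Thus \eqref{e:sp} says that $z\succeq z'$ for every preference in $\PP_\kappa$ with peak $a$. The same is true for $\kappa=\infty$, because $\PP_\infty$ contains every $\PP_\kappa$ and $T=0$ means that $z$ is between $a$ and $z'$. The last claim follows by changing one report at a time and using transitivity.
\end{proof}

For $\kappa>1$, let $\rho=(\kappa+1)/(\kappa-1)$, with $\rho=1$ when $\kappa=\infty$. The next lemma is proved in Appendix~\ref{a:reg}. Part~(b) is a version of the uncompromisingness of \citet{bor83}.

\begin{lemma}\label{l:reg}
Let $1<\kappa\le\infty$, and let $f$ be weakly unanimous and strategy-proof on $\PP_\kappa$.
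\begin{enumerate}
\item[(a)] If some agents who report $a$ all change to $a'$, and the outcome changes from $z$ to $z'$, then
\[
\|z'-z\|\le\rho\,\|\med(a,z,z')-\med(a',z,z')\|\le\rho\,\|a-a'\|.
\]
In particular, $f$ is continuous.
\item[(b)] Let $f(M)=z$. If every entry $M_i'^k$ either equals $z^k$ or lies strictly on the same side of $z^k$ as $M_i^k$, then $f(M')=z$.
\item[(c)] $\min_iM_i^k\le f^k(M)\le\max_iM_i^k$ for all $M$ and $k$.
\end{enumerate}
\end{lemma}

\subsection{Main result}

\begin{thm}\label{t:bound}
Let $1<\kappa\le\infty$, and let $f$ be weakly unanimous, $d$-protective and strategy-proof on $\PP_\kappa$. Then $m<\rho g$. If $f$ is also anonymous, then $m<(1+1/\kappa)g$; that is, there are at most $g+\lceil g/\kappa\rceil$ words.
\end{thm}

The theorem can be read as a lower bound on the quota. For an anonymous rule it gives $m\le2g-1<2n/d+1$. So, when $m\ge2$, the share $(n-d)/n$ of users that guarantees survival must exceed $1-2/(m-1)$, however close $\kappa$ is to $1$.

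The proof uses profiles where each agent has only the two extreme words. Let $\Omega=\{x:0<x_1<\dots<x_g<1\}$, and let $z(x)$ be the outcome when every member of group $j$ reports $(x_j,\dots,x_j)$. Protection allows a group to hold at most one collective endpoint at its own report. Strategy-proofness limits how far this endpoint can drag the others. Yet the $g$ groups together must be able to carry all $m$ endpoints across $X$.

\begin{lemma}\label{l:influence}
Under the hypotheses of Theorem~\ref{t:bound}, let $c=1+1/\kappa$ if $f$ is anonymous and $c=\rho$ otherwise. For all $x,x'\in\Omega$,
\[
z^1(x)<\dots<z^m(x)\qquad\text{and}\qquad\|z(x)-z(x')\|\le c\,\|x-x'\|.
\]
\end{lemma}
\begin{proof}
Write $z=z(x)$ and suppose that $z^k=z^{k+1}$, where $1\le k<m$. Let each group with $x_j<z^k$ slightly raise its endpoints $k+1,\dots,m$. Let each group with $x_j>z^k$ slightly lower its endpoints $1,\dots,k$. By Lemma~\ref{l:reg}(b), the outcome is still $z$. But now at most one group omits $w_{k+1}$, which contradicts protection.

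Next, let $x'$ differ from $x$ only in component $j$, and write $z'=z(x')$. We claim that
\begin{equation}\label{e:local}
\|z'-z\|\le c\,|x_j'-x_j|\quad\text{whenever $x_j'$ is close enough to $x_j$.}
\end{equation}
By continuity, the two medians in Lemma~\ref{l:reg}(a) then agree at every $k$ with $z^k\ne x_j$. At most one $k$ remains, and this gives \eqref{e:local} with $c=\rho$. The improvement to $c=1+1/\kappa$, for anonymous rules and finite $\kappa$, is the main technical step. It is proved in Appendix~\ref{a:anon}.

Since \eqref{e:local} holds at every point, $z$ is $c$-Lipschitz on every axis-parallel segment in $\Omega$. Any $x,x'\in\Omega$ are joined by such segments of total length $\|x-x'\|$. Indeed, one can raise the components of $x$ to $\max(x_j,x'_j)$, from last to first, and then lower them to $x_j'$, from first to last.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
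Let $x'$ tend to $(0,\dots,0)$ and to $(1,\dots,1)$ in Lemma~\ref{l:influence}. By Lemma~\ref{l:reg}(c),
\[
\sum_k z^k(x)\le c\sum_jx_j\qquad\text{and}\qquad m-\sum_kz^k(x)\le c\Big(g-\sum_jx_j\Big).
\]
Adding gives $m\le cg$.

Suppose that $m=cg$. Then $m\ge2$ and $\sum_kz^k(x)=c\sum_jx_j$ throughout $\Omega$. This forces $z^1(x)=x_1$. Otherwise every collective endpoint would exceed $x_1$, and by Lemma~\ref{l:reg}(b) a small change in $x_1$ would leave the sum unchanged. Also, $z^m(x)\ge cx_g/m=x_g/g$.

Fix $x_2,\dots,x_g$ and $0<\eta<x_g/g$. For small $x_1$, group~1 can change its report to $(x_1,\dots,x_1,\eta)$ without affecting the outcome. Let $x_1\to0$. By continuity, the first collective endpoint is $0$ when group~1 reports $(0,\dots,0,\eta)$. Only group~1 omits $w_1$, so protection fails. Hence $m<cg$.
\end{proof}

\section{Target rules}\label{s:target}

A \emph{target rule} gives each endpoint $k$ two levels $\alpha_k\le\beta_k$ and a continuous \emph{target} $q^k:[0,1]^m\to\mathbb R$. Given $M$, let $L^k=M^k_{[\alpha_k]}$ and $U^k=M^k_{[\beta_k]}$. The outcome is the lexicographically first solution $z\in[0,1]^m$ of
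\[
z^k=\med\big(L^k,q^k(z),U^k\big),\qquad k=1,\dots,m.
\]
The set of solutions is compact, and nonempty by Brouwer's theorem. We will check in each case that the solutions belong to $V$. A target rule is unanimous and anonymous, and
\begin{equation}\label{e:clamp}
q^k(z)<z^k\ \Rightarrow\ z^k=L^k,\qquad\quad q^k(z)>z^k\ \Rightarrow\ z^k=U^k.
\end{equation}
When $\alpha_k=\beta_k$, the target is irrelevant. We give the auxiliary endpoints $0$ and $m+1$ the single levels $1$ and $g$.

Consider again an agent who changes her report from $a$ to $a'$, moving the outcome from $z$ to $z'$. Let $S_k$ be the interval between $z^k$ and $\med(a^k,z^k,z'^k)$, and let $t_k$ be its length. Write $T=\sum_kt_k$ and $v=z'-z$. The bounds $L^k,U^k$ refer to the original profile.

\begin{lemma}\label{l:gain}
If $t_k>0$ and $v^k>0$, then $S_k\subseteq[L^k,U^k]\cap[q^k(z),q^k(z')]$. If $t_k>0$ and $v^k<0$, then $S_k\subseteq[L^k,U^k]\cap[q^k(z'),q^k(z)]$. In particular, $t_k\le|q^k(z')-q^k(z)|$, and $t_k=0$ when $\alpha_k=\beta_k$.
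\end{lemma}
\begin{proof}
By symmetry, take $v^k>0$, and let $z^k<x<\min(a^k,z'^k)$. Since $a^k>x$, the change cannot reduce the number of entries below $x$ in column $k$. So $L^k<x$ implies $L'^k<x<z'^k$, and \eqref{e:clamp} gives $q^k(z')\ge z'^k$. Likewise $U'^k>x$ implies $U^k\ge x>z^k$, and \eqref{e:clamp} gives $q^k(z)\le z^k$. Thus $x$ lies in both intervals.
\end{proof}

\begin{thm}\label{t:build}
There is a unanimous, anonymous and $d$-protective rule that is strategy-proof on $\PP_\kappa$ in each of the following cases:
\begin{enumerate}
\item[(a)] $1\le\kappa\le\infty$ and $m+1\le g$;
\item[(b)] $1\le\kappa<\infty$ and $m+1\le2g+1-\lceil g/R\rceil$, where $R\ge1$ is an integer with $\kappa(R-1)<R$;
\item[(c)] $1\le\kappa<\infty$ and $m+1\le g+1+\lfloor(g-2)/R\rfloor$, where $R>2\kappa+1$ is an integer.
\end{enumerate}
\end{thm}

The rule in (a) consists of extended medians in the sense of \citet{mou80}. The rule in (b) generalizes Example~\ref{ex}. It is a weighted taut string between two envelopes, a device known from nonparametric regression \citep{dav01}. Part~(c) shows that the gain over (a) is linear in $g$ for every fixed finite $\kappa$. Its proof is in Appendix~\ref{a:block}.

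\begin{proof}[Proof of (a)]
Give endpoint $k$ the levels $(k,k+1)$ and the constant target $q^k=k/(m+1)$. The outcome is ordered because $U^k\le L^{k+1}$. Lemma~\ref{l:gain} gives $T=0$, so the rule is strategy-proof.

Suppose that $z^k=z^{k+1}=x$ with $1\le k<m$. Since $q^k<q^{k+1}$, either $q^k<x$ or $x<q^{k+1}$. By \eqref{e:clamp}, either $L^k=x\ge L^{k+1}$ or $U^k\ge x=U^{k+1}$. Lemma~\ref{l:count} applies in both cases. It also applies if $z^1=0$, because then $M^1_{[2]}=0$, and if $z^m=1$, because then $M^m_{[m]}=1$ with $m<g$.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), assume $g\le m\le2g-\lceil g/R\rceil$. For each level $j$, create an endpoint with $\alpha=\beta=j$, called an \emph{anchor}. Split the anchors into $\lceil g/R\rceil$ runs of at most $R$ consecutive anchors. There are $g-\lceil g/R\rceil$ gaps inside the runs. Insert one further endpoint, called a \emph{spacer}, in each of $m-g$ of these gaps. If the spacer $k$ lies between the $h$-th and $(h+1)$-th anchors of a run, whose levels are $j$ and $j+1$, set
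\[
(\alpha_k,\beta_k)=(j,j+1),\qquad q^k(z)=\tfrac{R-h}{R}\,z^{k-1}+\tfrac hR\,z^{k+1}.
\]
Finally, for a small $\varepsilon>0$, modify the first and last anchors as follows:
\[
(\alpha_1,\beta_1)=(1,2),\quad q^1(z)=\varepsilon z^2;\qquad
(\alpha_m,\beta_m)=(g-1,g),\quad q^m(z)=1-\varepsilon+\varepsilon z^{m-1}.
\]
Give every other anchor the midpoint of its neighbors as target. Each $q^k(z)$ is now a strict convex combination of $z^{k-1}$ and $z^{k+1}$. Moreover, $\alpha_k<\beta_l$ whenever $0\le k<l\le m+1$.

\emph{Order.} Suppose that $z^k>\dots>z^l$ is a maximal strictly decreasing stretch with $k<l$. Then $1\le k<l\le m$, $q^k(z)<z^k$ and $q^l(z)>z^l$. By \eqref{e:clamp}, $z^k=L^k\le U^l=z^l$, a contradiction.

\emph{Protection.} Let $z^k=\dots=z^l$ be a maximal constant stretch with $0\le k<l\le m+1$. Either $k=0$ or $q^k(z)<z^k$, so $z^k=M^k_{[\alpha_k]}$. Similarly, $z^l=M^l_{[\beta_l]}$. Since $\alpha_k<\beta_l$, Lemma~\ref{l:count} applies.

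\emph{Strategy-proofness.} By Lemma~\ref{l:gain}, $t_1+t_m\le2\varepsilon\|v\|$, and $t_k=0$ at the other anchors. Hence
\[
\sum_{\text{anchors}}|v^k|\le\|v\|-T+2\varepsilon\|v\|.
\]
Let $\theta=(R-1)/R$. The $h$-th anchor of a run has total weight at most $\frac{h-1}{R}+\frac{R-h}{R}=\theta$ in the targets of the spacers. So the spacers contribute at most $\theta\sum_{\text{anchors}}|v^k|$ to $T$, and
\[
T\le\theta\,(\|v\|-T)+4\varepsilon\|v\|,\qquad\text{that is,}\qquad T\le\frac{\theta+4\varepsilon}{1+\theta}\,\|v\|.
\]
Since $\kappa\theta<1$, we have $\theta/(1+\theta)<1/(\kappa+1)$. Thus \eqref{e:sp} holds for small $\varepsilon$.
\end{proof}

Let $W_\kappa$ be the largest number of words for which some unanimous, anonymous and $d$-protective rule is strategy-proof on $\PP_\kappa$.

\begin{cor}\label{c:W}
We have
\[
W_\kappa=\begin{cases}
2g&\text{if }1<\kappa<g/(g-1),\\
g+1&\text{if }g\le\kappa<\infty,\\
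g&\text{if }\kappa=\infty.
\end{cases}
\]
For every finite $\kappa>1$,
\[
\Big\lfloor\frac{g-2}{2\kappa+2}\Big\rfloor\le W_\kappa-(g+1)<\frac g\kappa .
\]
\end{cor}
\begin{proof}
Theorem~\ref{t:bound} gives the upper bounds. For the lower bounds, apply Theorem~\ref{t:build}: part~(b) with $R=g$ and with $R=1$, part~(a), and part~(c) with $R=\lfloor2\kappa\rfloor+2$.
\end{proof}

Theorem~\ref{t:bound} is sharp in other ranges too. If $R\ge2$ divides $g$ and $\kappa$ is slightly below $R/(R-1)$, both theorems give $2g+1-g/R$ words. Also, since $\rho=1$ when $\kappa=\infty$, dropping anonymity does not increase $W_\infty$.

\section{Majoritarian words}\label{s:maj}

Let $d=\lfloor(n-1)/2\rfloor$. If $n=3$ or $n\ge5$, then $g=3$, and by Proposition~\ref{p:stable} a stable rule can handle only two words. Strategy-proof rules can handle up to six.

\begin{thm}\label{t:maj}
Let $n=3$ or $n\ge5$. The largest number of words for which a unanimous and anonymous rule can preserve majoritarian words and be strategy-proof on $\PP_\kappa$ is as follows.
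\begin{center}
\upshape
\begin{tabular}{c|cccc}
&$1<\kappa<\frac32$&$\frac32\le\kappa<2$&$2<\kappa<\infty$&$\kappa=\infty$\\[2pt]\hline
$W_\kappa$&6&5&4&3
\end{tabular}
\end{center}
\end{thm}
\begin{proof}
The rules come from Theorem~\ref{t:build}(b) with $R=3,2,1$ and from Theorem~\ref{t:build}(a). Theorem~\ref{t:bound} gives the upper bounds, except that it allows five words when $2<\kappa<3$. So suppose that $m=4$ and $c=1+1/\kappa<3/2$. We will move all four endpoints while the middle group holds none of them. By continuity, the Lipschitz bound of Lemma~\ref{l:influence} remains valid when components of $x$ coincide.

Call a pair $x<u$ in $X$ \emph{left-critical} if $z^3(x,x,u)=x$, and \emph{right-critical} if $z^2(x,u,u)=u$. At a left-critical pair the first three endpoints equal $x$, by Lemma~\ref{l:reg}(c). So any two such pairs satisfy $3|x-x'|\le c\,(2|x-x'|+|u-u'|)$, or
\[
|x-x'|\le\frac{c}{3-2c}\,|u-u'|.
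\]
Hence, if $(x,u)$ is left-critical, a small enough interval around $u$ contains no left-critical pair. Every open interval therefore has an open subinterval with no left-critical pair. The same holds for right-critical pairs. Choose an open interval $J$ with neither kind. Choose $\sigma<\tau$ in $J$, and $0<\eta<(\tau-\sigma)/4$ with $\tau+\eta\in J$.

For $x\in[\sigma,\tau]$, let $Y(x)$ be the set of $y\in[x,x+\eta]$ such that
\[
z^2(x,y,x+\eta)+z^3(x,y,x+\eta)=2y.
\]
This set is nonempty, by Lemma~\ref{l:reg}(c) and the intermediate value theorem. It contains neither $x$ nor $x+\eta$, since $J$ has no critical pair. So Lemma~\ref{l:influence} gives $z^2<y<z^3$ whenever $y\in Y(x)$.

Let $A$ be the set of $x\in[\sigma,\tau]$ for which some $y\in Y(x)$ satisfies
\[
\sum_kz^k(x,y,x+\eta)\le4(\sigma+\eta)+3(x-\sigma).
\]
The set $A$ is closed and contains $\sigma$. Let $x<\tau$ belong to $A$, with witness $y$. For $x'$ slightly above $x$, put $z'=z(x',y,x'+\eta)$. The sum of the endpoints has increased by at most $2c(x'-x)\le3(x'-x)$, and still $z'^2<y<z'^3$. By Lemma~\ref{l:reg}(b), replacing $y$ with $y'=(z'^2+z'^3)/2$ leaves the outcome unchanged. Thus $y'\in Y(x')$ and $x'\in A$.

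It follows that $\max A=\tau$. Lemma~\ref{l:reg}(c) then gives $4\tau\le4(\sigma+\eta)+3(\tau-\sigma)$, contrary to the choice of $\eta$.
\end{proof}

Two values of $\kappa$ remain open. At $\kappa=2$ the maximum is four or five. At $\kappa=1$, Theorem~\ref{t:build}(b) still provides six words, and $2g$ words for a general quota, but we have no upper bound. There, indifference between outcomes prevents our proof of Lemma~\ref{l:reg}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{l:reg}}\label{a:reg}

(a) Apply \eqref{e:sp} to the change and to its reversal. By the triangle inequality,
\[
\|z'-z\|\le\frac{2\|z'-z\|}{\kappa+1}+\|\med(a,z,z')-\med(a',z,z')\|.
\]
This is the first inequality. The second holds because the median is $1$-Lipschitz in each argument.

(b) It suffices to change one row, from $a$ to $a'$. Let $a_t=(1-t)a+ta'$, with outcome $z_t$. For $t<1$, each $a_t^k-z^k$ has the same sign as $a^k-z^k$. Suppose that $z_t=z$ with $t<1$, and let $s$ be close to $t$. If $a^k=z^k$, then $a_s^k=a_t^k$. Otherwise, by continuity, $a_s^k$ and $a_t^k$ lie on the same side of both $z^k$ and $z_s^k$. In either case $\med(a_t^k,z^k,z_s^k)=\med(a_s^k,z^k,z_s^k)$, so $z_s=z$ by (a). The set of $t\in[0,1)$ with $z_t=z$ is thus nonempty, open and closed in $[0,1)$. It is the whole of $[0,1)$, and continuity gives $z_1=z$.

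(c) Let $z=f(M)$, and suppose that $z^k<M_i^k$ for all $i$. Let $l$ be the last index with $z^l=z^k$. Then $z^l<z^{l+1}$, and $z^h<M_i^h$ for all $i$ and $k\le h\le l$. Obtain $a\in V$ from $z$ by raising the endpoints $k,\dots,l$ by a small common amount. By (b), $f(a,\dots,a)=z\ne a$, a contradiction. The other inequality is symmetric. \qed

\subsection{Anonymous rules}\label{a:anon}

We complete the proof of Lemma~\ref{l:influence}. Let $1<\kappa<\infty$, and let $f$ be weakly unanimous, anonymous and strategy-proof on $\PP_\kappa$.

The constant $\rho$ allows an agent to drag many endpoints, provided that her gains and losses nearly cancel. To exclude this, we show that locally the rule is anonymous in each column separately. The power to drag can then be handed to an agent for whom nothing cancels.

Fix a box $B=I_1\times\dots\times I_m$, where $I_1<\dots<I_m$ are disjoint closed intervals in $X$. Then $B\subset V$, and $f(B^n)\subseteq B$ by Lemma~\ref{l:reg}(c). A $k$-th column $e\in I_k^n$ is \emph{at rest} at $z\in B$ if the outcome is $z$ when the $k$-th column is $e$ and every other column $l$ is constant at $z^l$. By anonymity, this property is preserved by permuting $e$. By Lemma~\ref{l:reg}(b), it is preserved by moving entries toward $z^k$, and every column of $M\in B^n$ is at rest at $f(M)$.

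Given $z,z'\in B$, call the endpoint $k$ \emph{loose} if $z^k\ne z'^k$ and some $k$-th column with entries in $\{z^k,z'^k\}$ is at rest at both $z$ and $z'$. We call this column a \emph{witness}. By weak unanimity, a witness takes both values.

\begin{lemma}\label{l:loose}
Let $z^k<z'^k$, and let the $k$-th columns $e$ and $e'$ be at rest at $z$ and $z'$, respectively. Then $k$ is loose unless some agent has $e_i\le z^k<z'^k\le e_i'$. In particular, $k$ is loose if $e=e'$.
\end{lemma}
\begin{proof}
Suppose that there is no such agent. Give agent $i$ the entry $z'^k$ if $e_i>z^k$. Give the entry $z^k$ to the others, who all have $e'_i<z'^k$. By Lemma~\ref{l:reg}(b), this column is at rest at both points.
\end{proof}

\begin{lemma}\label{l:product}
If every column of $M\in B^n$ is at rest at $z\in B$, then $f(M)=z$. Consequently, on $B^n$, permuting the entries of a single column does not change the outcome.
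\end{lemma}
\begin{proof}
By Lemma~\ref{l:loose}, $z$ and $f(M)$ differ only in loose endpoints. So it suffices to show that no two distinct points of $B$ have this property. Suppose otherwise. Choose such a pair $z,z'$ for which the set $F$ of differing endpoints is as small as possible. If $F$ were a singleton, its witness would give one profile with two outcomes. Hence $|F|\ge2$.

For $h\in F$, let $j_h\ge1$ be the number of entries $z'^h$ in a witness. Define the profile $Q$ by $Q_i^h=z'^h$ if $h\in F$ and $i\le j_h$, and $Q_i^h=z^h$ otherwise. Its columns are at rest at both points. Exchanging $z$ with $z'$ and reversing the numbering of the agents if necessary, we may assume that $f(Q)\ne z$.

Consider any profile obtained from $Q$ by moving entries toward $z$. Its columns are at rest at $z$, so its outcome differs from $z$ only in loose endpoints. By Lemma~\ref{l:reg}(c), that outcome lies between $z$ and $z'$. The minimality of $F$ therefore gives:
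\begin{itemize}
\item[$(*)$] if some column $h\in F$ of such a profile is constant at $z^h$, then the outcome is $z$.
\end{itemize}

Choose $k\in F$ with the smallest $j_k$, and choose $l\in F\setminus\{k\}$. Starting from $Q$, reset the entries of column $l$ to $z^l$, one at a time. By $(*)$, the last outcome is $z$. So at some step an agent $i^*$ changes only her $l$-th entry, and the outcome changes from some $y\ne z$ to $z$. Let $Q'$ be the profile before this step.

We claim that endpoint $k$ accounts for more than half of $\|y-z\|$. Define $Q''$ like $Q$, with $y$ in place of $z'$. An entry $Q_i''^h$ that differs from $y^h$ equals $Q_i'^h$, so $f(Q'')=y$ by Lemma~\ref{l:reg}(b). By the choice of $k$, the agents $1,\dots,j_k$ all report $y$ in $Q''$. Let $a$ be $y$ with its $k$-th endpoint replaced by $z^k$. If these agents report $a$ instead, the outcome is $z$ by $(*)$. Applied to their change from $a$ to $y$, Lemma~\ref{l:sp} gives
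\[
\sum_{h\ne k}|y^h-z^h|\le\frac{\|y-z\|}{\kappa+1}<\frac{\|y-z\|}{2},
\]
which proves the claim.

The $k$-th entry of agent $i^*$ is the same before and after her step, and it is either $z^k$ or $z'^k$. If it is $z^k$, her step moves the $k$-th endpoint toward her report by $|y^k-z^k|$. If it is $z'^k$, the reverse step does so. In both cases \eqref{e:sp} fails.
\end{proof}

\begin{lemma}\label{l:drag}
Let $z,z'\in B$, and let $F$ be the set of loose endpoints. Then
\[
\kappa\sum_{k\in F}|z'^k-z^k|\le\sum_{k\notin F}|z'^k-z^k|.
\]
\end{lemma}
\begin{proof}
For each $k\in F$, fix a witness in which agent~1 has the entry $z^k$. For $h=0,\dots,n$, complete these columns to a profile by giving each column $k\notin F$ exactly $h$ entries $z'^k$ and $n-h$ entries $z^k$. By Lemma~\ref{l:product}, the outcome $y_h$ does not depend on who holds these entries, and $y_0=z$, $y_n=z'$.

Let $a$ agree with $z$ on $F$ and with $z'$ elsewhere. For each $h\ge1$, arrange the profile so that agent~1 reports $a$. The outcome is $y_h$, and by reporting $z$ she would obtain $y_{h-1}$. Hence $y_h\succeq y_{h-1}$ for every preference in $\PP_\kappa$ with peak $a$, and so $z'\succeq z$. Take the weights $\kappa$ on $F$ and $1$ elsewhere.
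\end{proof}

\begin{proof}[Proof of \eqref{e:local} with $c=1+1/\kappa$]
The endpoints of $z=z(x)$ are distinct and lie in $X$, so $z$ is interior to some box $B$. For $x_j'$ close to $x_j$, so is $z'$. In both profiles, replace each entry of each column $k$ by the nearest point of $I_k$. This preserves all comparisons with $z^k$ and $z'^k$, and hence it preserves both outcomes.

Suppose that $z^k\ne z'^k$ and that $k$ is not loose. Only group $j$ has changed its report, so Lemma~\ref{l:loose} shows that $z^k$ and $z'^k$ both lie between $x_j$ and $x_j'$. When $|x_j'-x_j|$ is smaller than every gap of $z$, there is at most one such $k$. The right side in Lemma~\ref{l:drag} is then at most $|x_j'-x_j|$, and $\|z'-z\|\le(1+1/\kappa)|x_j'-x_j|$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:build}(c)}\label{a:block}

When $\kappa$ is large, a target cannot follow only its two neighbors. We let it follow the mean of a long block of endpoints.

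By part~(b) with $R=1$, assume that $m=g+b$ with $1\le b\le(g-2)/R$. Start from $g$ anchors without spacers, with the first and last anchors modified as in~(b). Choose $b$ disjoint blocks of $R$ consecutive levels in $\{2,\dots,g-1\}$. In a block with levels $j+1,\dots,j+R$, replace the $R$ anchors by $R+1$ endpoints $y_0,\dots,y_R$. The endpoints $y_0$ and $y_R$ have the single levels $j+1$ and $j+R$. For $0<h<R$, the endpoint $y_h$ has the levels $(j+h,j+h+1)$, with bounds $L_h,U_h$, and the target
\[
q_h=\mu+\varepsilon\sum_{i=1}^{h-1}\min(\gamma_{i-1},\gamma_{i+1}),
\qquad\text{where}\quad\mu=\frac{y_0+\dots+y_R}{R+1},\quad\gamma_i=y_{i+1}-y_i.
\]
Take $0<\varepsilon<1/(R+1)$, so that $\varepsilon<1/4$. We have $\beta_k\le\alpha_{k+1}$ for all $k$, so the outcome is ordered.

\smallskip\noindent
\emph{Protection.} If $z^1=0$, then either $z^2=0$ or $q^1(z)>z^1$, and in both cases $M^1_{[2]}=0$. If $z^1=z^2$, then either $z^1=0$ or $q^1(z)<z^1$, and in both cases $M^1_{[1]}=M^2_{[2]}$. So Lemma~\ref{l:count} protects the first two words, and symmetrically the last two. It also protects each word between two endpoints with single levels.

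It remains to consider a stretch $y_h=\dots=y_{h'}=x$, with $h<h'$, that is maximal within a block. Lemma~\ref{l:count} covers all its words, because one of the following cases holds.
\begin{itemize}
\item $h=0$ and $h'=R$. The two ends have different single levels.
\item $h=0$ and $h'<R$. Then $q_{h'}\ge\mu>x$, so $U_{h'}=y_0$.
\item $h>0$ and $h'=R$. Then $q_h\le x-\frac{x-y_0}{R+1}+\varepsilon(x-y_0)<x$, so $L_h=y_R$.
\item $h>0$ and $h+2\le h'<R$. Then $U_h\ge x\ge L_{h'}$, at levels $j+h+1<j+h'$.
\item $h>0$ and $h'=h+1<R$. Then $\gamma_{h-1}$ and $\gamma_{h+1}$ are positive, so $q_h<q_{h+1}$. As in part~(a), $L_h\ge L_{h+1}$ or $U_h\ge U_{h+1}$.
\end{itemize}

\noindent
\emph{Strategy-proofness.} Fix a change of report and a block, and use primes for the new values. Let $\delta^+$ and $\delta^-$ be the largest increase and the largest decrease among the targets of the block, each taken to be zero if there is none. Every $q'_h-q_h$ differs from $\mu'-\mu$ by at most $2\varepsilon\sum_i|\gamma_i'-\gamma_i|\le4\varepsilon\|y'-y\|$. Hence
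\[
\delta^++\delta^-\le\Big(\frac1{R+1}+8\varepsilon\Big)\|y'-y\|.
\]

Consider the nondegenerate intervals $S_h$ of Lemma~\ref{l:gain} with $y'_h>y_h$. We claim that their total length is at most $2\delta^+$. Each has length at most $\delta^+$, so suppose that there are at least three. Let $h$ and $h'\ge h+2$ be the first and last indices. By Lemma~\ref{l:gain}, the intervals are ordered, have disjoint interiors, and all lie in $[q_h,q'_{h'}]$. This interval contains $y_h$ and $y_{h'}$. If $D$ is its length, then
\[
q_{h'}-q_h=\varepsilon\sum_{i=h}^{h'-1}\min(\gamma_{i-1},\gamma_{i+1})
\le\varepsilon\Big(\gamma_{h+1}+\sum_{i=h+1}^{h'-1}\gamma_{i-1}\Big)
\le2\varepsilon(y_{h'}-y_h)\le\frac D2.
\]
So $D\le\delta^++D/2$, which proves the claim. The same argument, using $[q'_h,q_{h'}]$, bounds the total length of the downward intervals by $2\delta^-$.

Outside the blocks, $t_1+t_m\le2\varepsilon\|v\|$ and every other $t_k$ is zero. Summing over the blocks,
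\[
T\le\Big(\frac2{R+1}+18\varepsilon\Big)\|v\|.
\]
Since $R+1>2(\kappa+1)$, inequality \eqref{e:sp} holds for small $\varepsilon$. \qed

\end{document}
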